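\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rt}{\tilde{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FDR}{\mathrm{FDR}}
\allowdisplaybreaks

\begin{document}
\title{A Deferred-Decision Proof of the False Discovery Rate Formulas under Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a simpler proof of the formulas of Zhang, Pournaderi, Xiang and Varshney for the false discovery rate (FDR) of the Benjamini--Hochberg (BH) procedure in a network with Byzantine nodes. We compute the BH rejection set by deleting hypotheses one at a time, and we postpone looking at a chosen true null for as long as possible. Its $p$-value is then read only once, against a threshold that is already fixed, and its contribution to the FDR can be read off. This gives the exact formula and the upper bound for the BH-classifier attack, with any number of captured nodes, as well as the formula for the oracle attack. The proof uses one short deterministic lemma and no outside result.
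\end{abstract}

\section{Introduction}

We consider a network whose nodes send $p$-values to a central agent, which applies the Benjamini--Hochberg (BH) procedure~\cite{bh} to them. \emph{Some nodes belong to an adversary and send false reports.} Zhang, Pournaderi, Xiang and Varshney~\cite{zpxv} determined the resulting false discovery rate (FDR) for two attacks. In the oracle attack, the adversary knows which hypotheses are true. In the BH-classifier attack, it guesses by running BH locally. Their main theorem~\cite[Theorem~3]{zpxv} is an exact formula and an upper bound for the second attack. Other adversarial models for FDR procedures are studied in~\cite{vempaty,chen}.

When there is no adversary, the FDR of BH has several short derivations, collected in~\cite{wang}. One uses optional stopping~\cite{sts}. Another is the leave-one-out method~\cite{by,fz}, presented very concisely in~\cite{bhj}: one changes a single $p$-value, works out how the BH outcome responds, and conditions on the other $p$-values. The proof in~\cite{zpxv}, the only one we know for the BH-classifier attack, is of this kind. It combines a lemma on moving a $p$-value to $0$, a separate fact on moving it to $1$, and a lemma from~\cite{br} for the nodes that were not captured.

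The aim of this note is to replace these three ingredients by one observation: \emph{BH can be run so that a given $p$-value enters a single comparison}. The tools are known. BH can be computed by repeatedly discarding large $p$-values~\cite{madar}, and its output is the largest self-consistent set~\cite[Definition~3.1]{br}. That the order of deletion is irrelevant in such a process is familiar from Moulin's cost-sharing mechanisms~\cite{moulin}. Revealing a random variable only when it is needed is the principle of deferred decisions~\cite{mr}. Our contribution is to choose the order of deletion so that the FDR formulas follow directly, a use of these tools that we have not seen elsewhere.

\section{Problem Formulation}
\label{sec:form}

We use the model of~\cite{zpxv}. Each of $d$ nodes holds $n/d$ of the $p$-values $p_1,\dots,p_n\in[0,1]$. The true nulls form a set $\Hc_0$ of size $n_0$. For $i\in\Hc_0$, the variable $p_i$ is uniform on $[0,1]$ and independent of $p_{-i}:=(p_j)_{j\ne i}$. The joint law of the non-null $p$-values is arbitrary.

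The attacker controls a fixed set of $\lambda d$ nodes. Together they hold $m$ hypotheses, and their true nulls form a set $\Hc_0^a$ of size $m_0$. The other nodes report their $p$-values unchanged. The central agent applies BH at level $q\in(0,1)$ to the $n$ reports and makes $\Rt$ rejections. The FDR is therefore
\begin{equation}
\FDR=\sum_{i\in\Hc_0}\E[D_i],\quad
D_i:=\frac{\mathbf{1}\{\text{the agent rejects } i\}}{\Rt\vee 1},
\label{eq:sum}
\end{equation}
where $a\vee b=\max\{a,b\}$. For a quantity $X$, we write $X(p_i\to x)$ for its value when $p_i$ is set to $x$ \emph{before} the attack is carried out.

\section{Oracle Attack Analysis}
\label{sec:oracle}

Given $k$ values $y_j\in[0,1]$ with order statistics $y_{(1)}\le\dots\le y_{(k)}$, BH rejects the $r$ smallest, where
\[
r:=\max\{s: y_{(s)}\le qs/k\},\qquad \max\varnothing:=0.
\]
Since $r$ is maximal, tied values are never separated. By this definition, a $0$ is always rejected, a $1$ never is, and lowering the values cannot decrease $r$.

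We compute the rejection set in another way. Start with the set $A$ of all $k$ indices. As $A$ shrinks, call $j\in A$ \emph{removable} if $y_j>q|A|/k$.

\smallskip
\noindent{\bf BH with index $i$ deferred:}
\begin{itemize}
\item[(1)] \emph{While some $j\ne i$ is removable, delete the first such $j$ from $A$. Call the remaining set $A_i$, and let $t_i:=q|A_i|/k$.}
\item[(2)] \emph{Read $y_i$. If $y_i\le t_i$, output $A_i$.}
\item[(3)] \emph{Otherwise delete $i$, resume deleting as in Step~(1), and output the remaining set $A_i'$.}
\end{itemize}
\smallskip

Lemma~\ref{lem} below shows that the output is the BH rejection set. Only Step~(2) reads $y_i$, so \emph{the threshold $t_i$ and the two possible outputs are functions of the other values alone}. By construction, $i\in A_i$, $A_i'\subseteq A_i\setminus\{i\}$ and $0<t_i<1$.

\smallskip
\noindent{\bf Oracle attack model:} \emph{A captured node reports $0$ for each of its true nulls and $1$ for each of its non-nulls.}

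\begin{theorem}[{\cite[Theorem~1 and Corollary~1]{zpxv}}]
\label{thm:oracle}
Under the oracle attack on any number of nodes,
\[
\FDR=m_0\,\E\left[\frac{1}{\Rt\vee1}\right]+\frac{q(n_0-m_0)}{n}.
\]
\end{theorem}

\begin{proof}
Let $i\in\Hc_0\setminus\Hc_0^a$. Fixing $p_{-i}$ fixes every report except $p_i$. Run the central BH with $i$ deferred. Then $D_i=1/|A_i|$ if $p_i\le t_i$, and $D_i=0$ otherwise, so
\begin{equation}
\E[D_i\mid p_{-i}]=\frac{t_i}{|A_i|}=\frac qn.
\label{eq:honest}
\end{equation}
Each $i\in\Hc_0^a$ is reported as $0$, so it has $D_i=1/(\Rt\vee1)$. Substitute in~\eqref{eq:sum}.
\end{proof}

\begin{lemma}
\label{lem}
Steps (1)--(3) output the BH rejection set.
\end{lemma}

\begin{proof}
The steps delete only removable indices, and they stop when none is left. Let $S$ be the BH rejection set, so that $|S|=r$. While $A\supseteq S$, each $j\in S$ has $y_j\le qr/k\le q|A|/k$, so no member of $S$ is ever deleted. At the end, $|A|$ of the values are at most $q|A|/k$, so $|A|\le r$ by the definition of $r$. Hence $A=S$.
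\end{proof}

\section{BH-classifier Attack Model}
\label{sec:class}

We now turn to the attacker who does not know $\Hc_0$.

\smallskip
\noindent{\bf BH-classifier attack model:} \emph{A captured node runs BH at level $q$ on its own $p$-values. It reports $1$ for each hypothesis rejected in this run and $0$ for each of the others.}
\smallskip

Number the captured nodes $\ell=1,\dots,\lambda d$. Node $\ell$ makes $R_\ell$ local rejections, and its true nulls form a set $\Hc_0^\ell$ of size $m_{0,\ell}$.

\begin{theorem}
\label{thm:multi}
Under the BH-classifier attack,
\begin{align*}
\FDR&-\frac{q(n_0-m_0)}{n}\\
&=\sum_{\ell=1}^{\lambda d}\sum_{i\in\Hc_0^\ell}
\E\left[\frac{1-(qd/n)R_\ell(p_i\to0)}{\Rt(p_i\to1)}\right]\\
&\le\sum_{\ell=1}^{\lambda d}m_{0,\ell}\,
\E\left[\frac{1-(qd/n)R_\ell}{\Rt\vee1}\right].
\end{align*}
\end{theorem}

The upper bound is~\cite[Theorem~2]{zpxv}, whose proof is omitted there. The main theorem of~\cite{zpxv} is the case of one captured node, for which $m=n/d$.

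\begin{theorem}[{\cite[Theorem~3]{zpxv}}]
\label{thm:main}
If a single node with $m$ $p$-values performs the BH-classifier attack and makes $R_a$ local rejections, then
\begin{align*}
\FDR&=\sum_{i\in\Hc_0^a}\E\left[\frac{1-\frac qm R_a(p_i\to0)}{\Rt(p_i\to1)}\right]+\frac{q(n_0-m_0)}{n}\\
&\le m_0\,\E\left[\frac{1-\frac qm R_a}{\Rt\vee1}\right]+\frac{q(n_0-m_0)}{n}.
\end{align*}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:multi} and~\ref{thm:main}]
For $i\in\Hc_0\setminus\Hc_0^a$, fixing $p_{-i}$ again fixes all the other reports, so~\eqref{eq:honest} holds.

Let $i\in\Hc_0^\ell$ and fix $p_{-i}$, which fixes the reports of all nodes other than $\ell$. Run the BH of node $\ell$ with $i$ deferred. If $p_i\le t_i$, as happens for $p_i=0$, the output is $A_i$ and $i$ is reported as $1$, so $D_i=0$. If $p_i>t_i$, as happens for $p_i=1$, the output is $A_i'$ and $i$ is reported as $0$, so $D_i=1/\Rt(p_i\to1)$. Thus
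\begin{equation}
\E[D_i\mid p_{-i}]=\frac{1-t_i}{\Rt(p_i\to1)},\quad
t_i=\frac{qd}{n}R_\ell(p_i\to0).
\label{eq:captured}
\end{equation}
Substituting~\eqref{eq:honest} and~\eqref{eq:captured} in~\eqref{eq:sum} proves the equality.

For the bound, recall that $A_i'\subset A_i$. So $p_i=0$ gives the larger of the two local outputs, and $p_i=1$ gives the coordinatewise smaller of the two report vectors, which contains a $0$. Hence
\begin{equation}
(qd/n)R_\ell\le t_i<1,\qquad \Rt(p_i\to1)\ge\Rt\vee1.
\label{eq:mono}
\end{equation}
The conditional expectation in~\eqref{eq:captured} is therefore at most $(1-(qd/n)R_\ell)/(\Rt\vee1)$. Take expectations and sum over $i$ and $\ell$.
\end{proof}

\begin{remark}
The second inequality in~\eqref{eq:mono} is printed in the opposite direction in the proof in~\cite{zpxv}. The direction above is the one that proof needs. The usual restriction $q<1$ is implicit in~\cite{zpxv} and cannot be dropped. At $q=1$ every hypothesis is rejected, so the FDR is $n_0/n$, whereas the formula would give $(n_0-m_0)/n$.
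\end{remark}

\section{A Worked Example}

Let $n\ge4$ be even, and let one node holding two true nulls $p_1,p_2$ be captured. Let all other hypotheses be non-nulls with $p$-value $q$. Deferring $i=1$ gives the following table.
\[
\begin{array}{c|cccc}
p_2 & A_1 & t_1 & A_1' & \Rt(p_1\to1)\\ \hline
{[0,q/2]} & \{1,2\} & q & \{2\} & 1\\
(q/2,q] & \{1,2\} & q & \varnothing & n\\
(q,1] & \{1\} & q/2 & \varnothing & n
\end{array}
\]
Averaging~\eqref{eq:captured} over $p_2$ and doubling gives
\[
\FDR=(1-q)(q+2/n).
\]
As a direct check, the node reports exactly one $0$ with probability $q(1-q)$ and two with probability $1-q$. The false discovery proportions in these cases are $1$ and $2/n$.

The oracle attack has FDR $2/n$ here, which is smaller once $n>2/(1-q)$. So, contrary to a comment after~\cite[Theorem~3]{zpxv}, the oracle FDR does not always dominate the bound in Theorem~\ref{thm:main}. The reason is that $\Rt$ differs between the two attacks. The theorems themselves are unaffected.

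\section{Discussion}

Our proof shares with the leave-one-out method the sum~\eqref{eq:sum} and the conditioning on $p_{-i}$. The saving lies in what must be established about BH. Besides monotonicity, the proof in~\cite{zpxv} needs three separate facts.
\begin{itemize}
\item[(a)] The local threshold may be computed with $p_i$ set to $0$ without changing the decision on $i$. This is~\cite[Lemma~1]{zpxv}, proved by cases using the rank of $p_i$.
\item[(b)] If $i$ is not rejected locally, raising $p_i$ to $1$ leaves $\Rt$ unchanged. This is used there without proof.
\item[(c)] An uncaptured true null contributes exactly $q/n$. For this, \cite{zpxv} cites~\cite[Lemma~3.2]{br}, which is stated as an inequality.
\end{itemize}
The short classical proofs in~\cite{wang,bhj} can supply (c), but one would still have to verify (a) and (b). With $i$ deferred, (a) and (b) need no argument, because $p_i$ occurs nowhere outside Step~(2), and (c) is the cancellation in~\eqref{eq:honest}. All that remains to be checked is Lemma~\ref{lem}, which concerns a single input vector and involves no probability.

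The proof of Lemma~\ref{lem} uses only that the critical values $qs/k$ increase with $s$. The same argument therefore applies when the nodes have different sizes, or when a captured node classifies with other step-up critical values $0<c_1\le\dots\le c_k<1$. In that case $t_i=c_{|A_i|}$ in~\eqref{eq:captured}.

\begin{thebibliography}{99}

\bibitem{bh}
Y.~Benjamini and Y.~Hochberg, ``Controlling the false discovery rate: A practical and powerful approach to multiple testing,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol.~57, pp.~289--300, 1995.

\bibitem{zpxv}
D.~Zhang, M.~Pournaderi, Y.~Xiang, and P.~Varshney, ``Distributed multiple testing with false discovery rate control in the presence of Byzantines,'' arXiv:2501.13242, 2025.

\bibitem{vempaty}
A.~Vempaty, P.~Ray, and P.~K. Varshney, ``False discovery rate based distributed detection in the presence of Byzantines,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~50, pp.~1826--1840, 2014.

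\bibitem{chen}
L.~L. Chen, R.~Szechtman, and M.~Seri, ``On the adversarial robustness of Benjamini Hochberg,'' arXiv:2501.03402, 2025.

\bibitem{wang}
R.~Wang, ``Elementary proofs of several results on false discovery rate,'' arXiv:2201.09350, 2022.

\bibitem{sts}
J.~D. Storey, J.~E. Taylor, and D.~Siegmund, ``Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol.~66, pp.~187--205, 2004.

\bibitem{by}
Y.~Benjamini and D.~Yekutieli, ``The control of the false discovery rate in multiple testing under dependency,'' \emph{Ann. Statist.}, vol.~29, pp.~1165--1188, 2001.

\bibitem{fz}
J.~A. Ferreira and A.~H. Zwinderman, ``On the Benjamini--Hochberg method,'' \emph{Ann. Statist.}, vol.~34, pp.~1827--1849, 2006.

\bibitem{bhj}
J.~Benditkis, P.~Heesen, and A.~Janssen, ``The false discovery rate (FDR) of multiple tests in a class room lecture,'' arXiv:1511.07050, 2015.

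\bibitem{br}
G.~Blanchard and E.~Roquain, ``Two simple sufficient conditions for FDR control,'' \emph{Electron. J. Statist.}, vol.~2, pp.~963--992, 2008.

\bibitem{madar}
V.~Madar and S.~Batista, ``A more practical approach for the Benjamini-Hochberg FDR controlling procedure for huge-scale testing problems,'' arXiv:1501.05225, 2015.

\bibitem{moulin}
H.~Moulin and S.~Shenker, ``Strategyproof sharing of submodular costs: Budget balance versus efficiency,'' \emph{Econom. Theory}, vol.~18, pp.~511--533, 2001.

\bibitem{mr}
R.~Motwani and P.~Raghavan, \emph{Randomized Algorithms}. Cambridge University Press, 1995.

\end{thebibliography}
\end{document}
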